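# The Price of Timing Windows in Bipolar Signaling over the Ideal Low-Pass Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bipolar signals over the ideal low-pass Gaussian channel when the $j$-th sign transition must lie in a window of $w$ Nyquist intervals centered on the $j$-th tick of a Nyquist-rate clock. For each fixed $w$, the largest mutual information per Nyquist interval is $\frac12\log(\gamma(w)\rho)+o(1)$ as the signal-to-noise ratio $\rho$ grows, and it is at least $\frac12\log(1+\gamma(w)\rho)$ for every $\rho$. We find the power factor $\gamma(w)$ in closed form for $w\le1$. For pulse width modulation, which is the case $w=1$, it equals the Ozarow–Wyner–Ziv constant $2e/\pi^3$. As $w\to\infty$, $\gamma(w)$ increases to $4/\pi^2$, and the gap is $\exp\bigl(-\pi w/\sqrt8+O(\sqrt{w\log w})\bigr)$.

## I. Introduction and Problem Definition

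A bipolar transmitter conveys information through its switching times, and simple modulators tie those times to a clock. In Pulse Width Modulation (PWM), each clock interval holds one data-dependent transition.

Peleg, Michaeli and Shamai [1] analyzed two PWM formats, schemes A and B, over the band-limited Additive White Gaussian Noise (AWGN) channel. Both fell slightly short of the lower bound of Ozarow, Wyner and Ziv (OWZ) [2]. Their scheme B1 lets a transition leave its own interval, and it exceeded that bound. This raises two questions. Could a better input law have achieved the same with PWM? If not, how far must transitions be allowed to move?

We show that the answer to the first question is no at high Signal-to-Noise Ratio (SNR): optimally shaped PWM has exactly the OWZ power factor. For the second, we characterize the optimal power factor for every window width and find the exact exponent with which it approaches its limit. To come within $\delta$ nats of the limit at high SNR, a window of $(\sqrt8/\pi+o(1))\log(1/\delta)$ Nyquist intervals is necessary and sufficient as $\delta\to0$.

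The channel is that of [1]. The input takes the values $\pm\sqrt P$, the filter is a brick-wall low-pass filter of bandwidth $B$, and the noise has double-sided spectral density $N_0/2$. We normalize $P$ and the Nyquist interval $1/(2B)$ to one, and write $\rho=P/(N_0B)=\sigma^{-2}$. Logarithms are natural, $\operatorname{sinc}\tau=\sin(\pi\tau)/(\pi\tau)$, and $[N]=\{1,\dots,N\}$.

A block has transition times $t_j=j+u_j$ in the set
$$
\Omega_N=\{\mathbf t:\ t_1<\dots<t_N,\ \ |u_j|\le w/2\}.
$$
The signal $x_{\mathbf t}$ occupies a fixed time interval containing all the windows. It starts at $+1$ and changes sign at each $t_j$. The receiver filters its input, samples at all integers, and subtracts the known response to $\mathbf u=0$. These steps lose no information and give
$$
\mathbf y=\mathbf z(\mathbf t)+\sigma\mathbf n,\qquad
\mathbf z(\mathbf t)=2\sum_{j=1}^N s_j\int_j^{t_j}\mathbf e(\tau)\,d\tau. \tag{1}
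$$
Here $\mathbf e(\tau)=(\operatorname{sinc}(m-\tau))_{m\in\mathbb Z}$, the entries of $\mathbf n$ are independent standard Gaussians, and $s_j=(-1)^{j+1}$.

For $w=1$ these are the waveforms of scheme B. When $w\le1$ we also allow any other fixed signs $s_j$, realized by extra transitions at the interval boundaries. Scheme A has $s_j\equiv1$.

As in [1], performance is measured by mutual information. Let $I_N$ be the supremum of $I(\mathbf t;\mathbf y)$ over all laws on $\Omega_N$. We write $\underline C(w,\rho)$ and $\overline C(w,\rho)$ for the lower and upper limits of $I_N/N$.

## II. Known Performance Bounds

Bounds for this channel are usually written as $\frac12\log(1+\gamma\rho)$, where $\gamma$ is the power factor. OWZ [2] achieved $\gamma_{\rm OWZ}=2e/\pi^3\approx0.1753$ with an unbounded transition rate. Numerical evaluation in [1] gave $0.1656$ for schemes A and B with uniform inputs, and $0.2586$ for scheme B1. For general bipolar inputs, the upper bound $0.9337$ of [4] has been lowered to $0.9259$; see [5] and [3, Theorem 1].

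The closest work is that of Mahvari, Kramer and Shamai [3]. They showed that the entropy of the noiseless output is maximized by a density of transition times proportional to the Jacobian, which they evaluated as a Cauchy determinant. We use both ideas. With $N$ transitions free to move over the whole block, they computed $\gamma\approx0.4039$ at $N=1000$ and suggested the limit $4/\pi^2$. Their capacity results are lower bounds, and they do not study the dependence on a window width.

We need two facts about the Circular Orthogonal Ensemble (COE). This is the law of $N$ points on a circle with density proportional to $\prod_{i<j}|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|$.

- **Dyson's integral** (see [6]). The average of this product over independent uniform angles is $\Gamma(1+N/2)/\Gamma(3/2)^N$.
- **Maximal discrepancy** (Chhaibi, Madaule and Najnudel [7, Corollary 1.3], with $\beta=1$). Scale the circle to length $N$. Let $\mathcal D_N$ be the supremum over arcs of the absolute difference between the number of points and the arc length. Then the variables $\frac{\pi}{\sqrt8}\mathcal D_N-\log N+\frac34\log\log N$, $N\ge2$, are tight.

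We also use the Entropy-Power Inequality (EPI), Szegő's theorem [8], and the Prékopa–Leindler inequality with its consequence that marginals of log-concave functions are log-concave [9].

The idea that the maximum of a log-correlated field sets the cost of confining it between two walls is known for the planar Gaussian free field [10]. Convexity of the logarithmic energy in ordered coordinates is a standard tool, used for example in [11]. Our concentration argument follows Maurey [12].

## III. New Achievable Schemes and a Matching Upper Bound

The main results are Propositions 1 and 2 in this section and Proposition 3 in the next. All three rest on one energy function. For an increasing sequence, put
$$
r_{ij}=\frac{t_j-t_i}{j-i},\qquad g(r)=r-1-\log r,\qquad H_N(\mathbf t)=\sum_{1\le i<j\le N}g(r_{ij}).
$$
The function $H_N$ is convex and nonnegative, and it vanishes at $\mathbf u=0$. Let $Z_N=\int_{\Omega_N}e^{-H_N}d\mathbf t$. Dropping the pairs that straddle a cut gives $Z_{N+M}\le Z_NZ_M$. Hence we may define
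$$
\zeta(w)=\lim_N Z_N^{1/N}=\inf_N Z_N^{1/N},\qquad \gamma(w)=\frac{2\zeta(w)^2}{\pi e}. \tag{2}
$$

We need the convergence in (2) to be quantitative in both $N$ and $w$. Write
$$
\Lambda=(1+w)^3\log^2N.
$$
The constant in every $O(\Lambda)$ below is absolute.

We have $g(r)\le2(r-1)^2$ for $r\ge\frac12$, and $g(r)\le\log(1/r)$ for $r\le1$. So any sequence with $|u_j|\le w/2$ and all gaps at least $1/N$, where $N\ge2$, satisfies
$$
g(r_{ij})\le\frac{4w^2\log N}{(i-j)^2}. \tag{3}
$$
In such a sequence, finite or infinite, the pairs with exactly one index in a given block of $N$ consecutive indices have total energy $O(\Lambda)$.

Let $\Omega_N^*$ be the part of $\Omega_N$ where all gaps are at least $1/N$ and $|u_1|,|u_N|\le\frac14$. Put $Z_N^*=\int_{\Omega_N^*}e^{-H_N}d\mathbf t$.

**Lemma 1.** *The function $\log\zeta(w)$ is finite, nondecreasing and concave. For $N\ge8(1+w)$, both $\log Z_N$ and $\log Z_N^*$ equal $N\log\zeta+O(\Lambda)$.*

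*Proof.* Any $q$ blocks from $\Omega_N^*$ can be concatenated. By (3), $Z_{qN}\ge(Z_N^*e^{-O(\Lambda)})^q$. Therefore
$$
0<Z_N^*e^{-O(\Lambda)}\le\zeta^N\le Z_N.
$$
For the estimates it remains to show that $Z_N^*\ge Z_Ne^{-O(\Lambda)}$. If $w\le\frac12$, the two sets coincide.

Otherwise let $b=\lceil2w\rceil$, and take any admissible configuration on the middle $N-2b$ indices. Multiply its displacements by $1-1/N$. This makes every gap at least $1/N$. It does not increase the energy, by convexity, and its Jacobian is at least $1/e$.

Now add $b$ transitions on each side, one at a time. If the outermost displacement is $v$, choose the next one anywhere within $\frac14$ of $\operatorname{sgn}(v)(|v|-\frac12)_+$. The new gap is at least $\frac14$, and the new displacement has modulus at most $\max(|v|-\frac14,\frac14)$. The completed configuration thus lies in $\Omega_N^*$. These choices have volume $2^{-2b}$, and by (3) they add energy $O(bw^2\log N)=O(\Lambda)$. Hence
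$$
Z_N^*\ge e^{-O(\Lambda)}Z_{N-2b}\ge e^{-O(\Lambda)}Z_N/Z_{2b},
$$
and $Z_{2b}\le w^{2b}\le e^{O(\Lambda)}$.

Monotonicity is clear. The set of pairs $(\mathbf t,w)$ with $\mathbf t\in\Omega_N$ is convex, so $Z_N$ is log-concave in $w$. This property passes to the limit. ∎

Next we relate the energy to the channel. Define the $N\times N$ matrices
$$
J(\mathbf t)=[\operatorname{sinc}(i-t_j)],\qquad G(\mathbf t)=[\operatorname{sinc}(t_i-t_j)].
$$
The map $\mathbf t\mapsto(z_1,\dots,z_N)$ has Jacobian matrix $J\operatorname{diag}(2s_j)$, and $G$ is the Gram matrix of the vectors $\mathbf e(t_j)$.

Let $\phi(\tau)=\sin(\pi\tau)/\prod_{m\in[N]}(\tau-m)$, an entire function with no zero in $(0,N+1)$. If $L_i$ are the Lagrange polynomials for the nodes $1,\dots,N$, then
$$
\operatorname{sinc}(\tau-i)=L_i(\tau)\phi(\tau)/\phi(i). \tag{4}
$$
Thus $\det J=\prod_{i<j}r_{ij}\prod_j\phi(t_j)/\phi(j)$, which is positive when $0<t_1<\dots<t_N<N+1$. Moreover,
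$$
\frac{\phi(t_j)}{\phi(j)}=\frac{\operatorname{sinc}u_j}{\prod_{m\in[N]\setminus\{j\}}\bigl(1+\frac{u_j}{j-m}\bigr)}.
$$
Insert the product $\operatorname{sinc}u=\prod_{d\ne0}(1+u/d)e^{-u/d}$. For every increasing $\mathbf t$ this yields
$$
\det J=e^{-H_N}\prod_{j\in[N]}\ \prod_{m\notin[N]}\Bigl(1+\frac{u_j}{j-m}\Bigr)e^{-u_j/(j-m)}. \tag{5}
$$
Since $|1+v|e^{-v}\le e^{v^2/2}$ for real $v$,
$$
|\det J|\le\exp\bigl(-H_N+O(\|\mathbf u\|_\infty^2\log N)\bigr). \tag{6}
$$

On $\Omega_N^*$, extend $\mathbf t$ by $t_m=m$ for $m\notin[N]$. The factors in (5) are then $e^{-g(r_{jm})}$, so (3) gives $\det J\ge e^{-H_N-O(\Lambda)}$. By Lemma 1, for fixed $w$,
$$
\lim_N\Bigl(\int_{\Omega_N^*}\det J\Bigr)^{1/N}=\lim_N\Bigl(\int_{\Omega_N}|\det J|\Bigr)^{1/N}=\zeta. \tag{7}
$$
The Appendix proves the companion bound
$$
\sqrt{\det G}\le e^{-H_N+o(N)}\quad\text{uniformly on }\Omega_N,\text{ for fixed }w. \tag{8}
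$$

Our scheme draws $\mathbf t$ from the interior of $\Omega_N^*$ with density proportional to $\det J$.

**Lemma 2.** *For all $w,\rho>0$, $\ \underline C(w,\rho)\ge\frac12\log(1+\gamma(w)\rho)$.*

*Proof.* We first show that $\mathbf t\mapsto(z_1,\dots,z_N)$ is injective on this set. This is a finite-block form of [1, Lemma 1].

Take alternating signs. Suppose that $\mathbf t$ and $\mathbf t'$ give the same $N$ samples, with $t_1\le t_1'$. The difference $x_{\mathbf t}-x_{\mathbf t'}$ is supported in $[t_1,N+1)$, and it has the sign of $x_{\mathbf t}$ wherever it is nonzero. By (4), it is orthogonal to
$$
\psi(\tau)=\phi(\tau)\prod_{j\ge2}(\tau-t_j).
$$
But $\psi x_{\mathbf t}$ has one strict sign almost everywhere on $(t_1,N+1)$. So the difference vanishes, and $\mathbf t=\mathbf t'$.

For $w\le1$ and arbitrary signs, the difference of the samples is $\bar J\operatorname{diag}(2s_j)(\mathbf t-\mathbf t')$. Here column $j$ of $\bar J$ is the average of column $j$ of $J$ over the segment between $t_j$ and $t_j'$. By multilinearity, $\det\bar J$ is an average of positive determinants, so injectivity holds again.

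The vector $(z_1,\dots,z_N)$ is therefore uniform on a set of volume $2^N\int_{\Omega_N^*}\det J$. The EPI gives
$$
\frac{I_N}N\ge\frac12\log\left(1+\frac{4\rho}{2\pi e}\Bigl(\int_{\Omega_N^*}\det J\Bigr)^{2/N}\right),
$$
and (7) completes the proof. ∎

Maximizing the noiseless entropy does not by itself give a converse, because $N$ tends to infinity before the noise vanishes. We use side information that acts on sub-blocks of fixed length.

**Lemma 3.** *For fixed $w$, $\ \overline C(w,\rho)\le\frac12\log(\gamma(w)\rho)+o(1)$ as $\rho\to\infty$.*

*Proof.* Fix an integer $k$ and numbers $\eta,K>0$. In this proof, constants may depend on $w,k,\eta,K$. The terms $o(1)$ refer to $\sigma\to0$ and are uniform in $N$ and in the input law. Appending fixed transitions at $j+w/2$ shows that $I_N$ is nondecreasing, so we may assume that $k$ divides $N$.

Partition $\Omega_k$ into finitely many convex cells $Q$, on each of which $G$ varies by at most $\eta$ in operator norm. Choose $\mathbf t_Q\in Q$ and set $M_Q=G(\mathbf t_Q)+\eta I$. Then on $Q$,
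$$
G\preceq M_Q\preceq G+2\eta I.
$$

Cut $\mathbf t$ into sub-blocks of length $k$. After an integer translation, each lies in some cell $Q$. Given $\mathbf t$, draw independently for each sub-block a centered Gaussian vector $\boldsymbol\xi$ with covariance $\frac14K\sigma^2M_Q^{-1}$. The side information $W$ consists of the cells and the numbers $\tilde t_j=t_j+s_j\xi_j$. We bound the two terms in
$$
I(\mathbf t;\mathbf y)\le I(\mathbf t;W)+I(\mathbf t;\mathbf y\mid W).
$$

*First term.* Given its cell $Q$, a sub-block of $\tilde{\mathbf t}$ has differential entropy at most $\log(\operatorname{vol}Q+o(1))$. To see this, bound the entropy by the cross-entropy against a mixture: the uniform law on a $\delta$-neighborhood of $Q$ with weight $1-\delta$, and a fixed Gaussian with weight $\delta$. Then let $\sigma\to0$ and $\delta\to0$.

The channel from $\mathbf t$ to $W$ is memoryless across sub-blocks. Also, $\sum_Qp_Q(a_Q-\log p_Q)\le\log\sum_Qe^{a_Q}$ for any probabilities $p_Q$. Hence
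$$
\begin{aligned}
\frac{I(\mathbf t;W)}N&\le\frac1k\log\sum_Q\operatorname{vol}(Q)\sqrt{\det M_Q}+\frac12\log\frac{2\rho}{\pi eK}+o(1)\\
&\le\frac1k\log\int_{\Omega_k}\sqrt{\det(G+2\eta I)}+\frac12\log\frac{2\rho}{\pi eK}+o(1).
\end{aligned}\tag{9}
$$

*Second term.* Formula (1) defines $\mathbf z$ on all of $\mathbb R^N$, so the receiver can subtract $\mathbf z(\tilde{\mathbf t})$. With $\mathbf d=\mathbf z(\tilde{\mathbf t})-\mathbf z(\mathbf t)$, the Gaussian entropy bound gives
$$
I(\mathbf t;\mathbf y\mid W)\le\sum_{m\in\mathbb Z}\tfrac12\log(1+\mathbb E d_m^2/\sigma^2). \tag{10}
$$
Write $\mathbf d=\mathbf d'+\mathbf d''$, where $\mathbf d'=2\sum_j\xi_j\mathbf e(t_j)$. Since $\operatorname{tr}(GM_Q^{-1})\le k$, we have $\mathbb E\|\mathbf d'\|^2\le NK\sigma^2$. Since $M_Q\succeq\eta I$,
$$
\sum_{m\notin[N]}\mathbb E(d_m')^2\le\frac{K\sigma^2}{\eta}\,\mathbb E\sum_{m\notin[N]}\sum_j\operatorname{sinc}^2(m-t_j)=O(\sigma^2\log N).
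$$

To bound $\mathbf d''$, let $T_j$ be the segment between $t_j$ and $\tilde t_j$. For a unit vector $\mathbf c$, the function $f(\tau)=\langle\mathbf c,\mathbf e(\tau)\rangle$ is band-limited and satisfies $\|f'\|_2\le\pi$. Thus
$$
|\langle\mathbf c,\mathbf d''\rangle|\le2\sum_j|\xi_j|\int_{T_j}|f'|\le2\pi\Bigl\|\sum_j|\xi_j|1_{T_j}\Bigr\|_2.
$$
The segments $T_i$ and $T_j$ meet only if $|i-j|\le w+|\xi_i|+|\xi_j|$. It follows that
$$
\mathbb E\|\mathbf d''\|^2\le4\pi^2\sum_{i,j}\mathbb E\,\frac{\xi_i^2|\xi_j|\,(1+w+|\xi_i|+|\xi_j|)^2}{(1+|i-j|)^2}=O(N\sigma^3).
$$

In (10), use concavity for $m\in[N]$ and $\log(1+v)\le v$ for the other $m$. This gives
$$
\frac{I(\mathbf t;\mathbf y\mid W)}N\le\frac12\log(1+K)+o(1)+O\Bigl(\frac{\log N}N\Bigr).
$$
Add (9). Let $N\to\infty$, then $\rho\to\infty$, and then $\eta\to0$ and $K\to\infty$. We obtain
$$
\limsup_{\rho\to\infty}\Bigl(\overline C-\frac12\log\frac{2\rho}{\pi e}\Bigr)\le\frac1k\log\int_{\Omega_k}\sqrt{\det G}.
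$$
By (8), the upper limit of the right side as $k\to\infty$ is at most $\log\zeta$. ∎

**Proposition 1.** *For every fixed $w>0$, both $\underline C(w,\rho)$ and $\overline C(w,\rho)$ equal $\frac12\log(\gamma(w)\rho)+o(1)$ as $\rho\to\infty$. Both are at least $\frac12\log(1+\gamma(w)\rho)$ for every $\rho$. The function $\gamma$ is nondecreasing and log-concave.*

*Proof.* Combine Lemmas 1–3. ∎

Narrow windows can be evaluated exactly. For $0<w<2$, put
$$
\gamma_0(w)=\frac{2e}{\pi^3}\exp\left(\frac2{\pi w}\int_0^{\pi w}\log\Bigl(2\sin\frac\theta2\Bigr)d\theta\right).
$$

**Proposition 2.** *For $0<w\le1$, $\gamma(w)=\gamma_0(w)$. In particular,*
$$
\gamma(1)=2e/\pi^3=\gamma_{\rm OWZ}.
$$
*For $1<w<2$, $\ \gamma_0(w)\le\gamma(w)\le4^{w-1}\gamma_{\rm OWZ}$.*

*Proof.* Integrate $\det J$ over the whole box $|u_j|\le w/2$, one column at a time. The result is the Toeplitz determinant
$$
\det\left[\int_{-w/2}^{w/2}\operatorname{sinc}(i-j-u)\,du\right].
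$$
Its symbol $2\sin(w\theta/2)/\theta$ is positive and continuous on $[-\pi,\pi]$. By Szegő's theorem, its $N$-th root tends to the geometric mean $\zeta_0$ of the symbol. Direct integration gives $2\zeta_0^2/(\pi e)=\gamma_0(w)$.

For $w\le1$, the box equals $\Omega_N$ up to a null set, so (7) gives $\zeta=\zeta_0$. The value at $w=1$ follows from $\int_0^\pi\log(2\sin(\theta/2))\,d\theta=0$.

For $1<w<2$, split each window into the pieces shared with its neighbors and the remaining piece. This splits the box into smaller boxes. If two transitions use the same piece, the integral vanishes because two columns agree. Every other small box lies in $\Omega_N$, up to a null set. Hence $\zeta_0\le\zeta$.

Finally, the concave function $\log\gamma$ has left derivative $2\log2$ at $w=1$. This gives the upper bound. ∎

Thus no input law on the waveforms of scheme A or B exceeds the OWZ factor at high SNR. On the other hand, shaped scheme B attains the OWZ bound at every SNR with only one transition per Nyquist interval. Also, $\gamma_0(8/5)\approx0.2607$, so a window of $1.6$ intervals already exceeds the factor reported for scheme B1.

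Formula (5) also evaluates the bound for uniform inputs in [1]. Let $v$ be the difference of two independent uniform variables on $[-\frac12,\frac12]$. Then
$$
\frac1N\mathbb E\log\det J\to-\sum_{d\ge1}\mathbb E\,g(1+v/d)=\tfrac12\mathbb E\log\operatorname{sinc}v=\tfrac34-\tfrac12\log2\pi.
$$
The resulting factor is $\sqrt e/\pi^2\approx0.16705$, slightly above the simulated value $0.1656$.

## IV. Performance with Wide Windows

Define the information loss
$$
\Delta(w)=\frac12\log\frac{4/\pi^2}{\gamma(w)}=\frac12\log\frac{2e}\pi-\log\zeta(w).
$$
We first show that $\Delta(w)$ is the cost per point of confining the COE to windows. On the convex set $\mathcal W=\{t_1<\dots<t_N<t_1+N\}$, put
$$
V(\mathbf t)=\prod_{i<j}\frac{\sin(\pi(t_j-t_i)/N)}{\sin(\pi(j-i)/N)}.
$$
Let $\mu$ be the law of $\mathbf u$ with density proportional to $V$ on the section $\sum_ju_j=0$ of $\mathcal W$. This is the law of the centered displacements of the COE on a circle of length $N$, labeled cyclically from a uniformly chosen point. It is invariant under cyclic shifts of $\mathbf u$ and under the reflection $u_j\mapsto-u_{N+1-j}$.

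Write $\operatorname{osc}\mathbf u=\max_ju_j-\min_ju_j$, and write $\operatorname{osc}_I$ when the indices are restricted to $I$. Considering arcs that end at points of the configuration gives $\mathcal D_N=1+\operatorname{osc}\mathbf u$. Set
$$
\ell=\frac{\sqrt2}\pi(\log N-\log\log N).
$$
The theorem of [7] then implies
$$
\mu\Bigl(2\ell\le\operatorname{osc}\mathbf u\le\frac{\sqrt8}\pi\log N\Bigr)\to1. \tag{11}
$$
Let $p_N(w)=\mu(\operatorname{osc}\mathbf u\le w)$.

**Lemma 4.** *For $w\ge1$ and $N\ge8(1+w)$, $\ N\Delta(w)=-\log p_N(w)+O(\Lambda)$.*

*Proof.* Use the product formula for the sine. The linear terms cancel because $\sum_{d=1}^{N-1}\cot(\pi d/N)=0$, and we get
$$
-\log V=\sum_{i<j}\sum_{n\in\mathbb Z}g\Bigl(\frac{t_j-t_i+nN}{j-i+nN}\Bigr). \tag{12}
$$
So $V$ is log-concave, is largest at $\mathbf u=0$, and is at most $e^{-H_N}$. The terms with $n\ne0$ are interactions between the block and the rest of its periodic extension. By (3), $V\ge e^{-H_N-O(\Lambda)}$ on $\Omega_N^*$.

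Let $D_N$ be the integral of $V$ over the section $u_1=0$ of $\mathcal W$. Dyson's integral, the identity $\prod_{i<j}2\sin(\pi(j-i)/N)=N^{N/2}$, and Stirling's formula give
$$
D_N=\frac{N^{N/2}\,\Gamma(1+N/2)}{N!\,\Gamma(3/2)^N},\qquad \log D_N=\frac N2\log\frac{2e}\pi+O(1).
$$

The function $V$ is invariant under a common translation of all $t_j$. Integrating over $u_1\in[-\frac14,\frac14]$ gives
$$
Z_N^*e^{-O(\Lambda)}\le\int_{\Omega_N^*}V\le\tfrac12D_Np_N(w).
$$
Conversely, take the configurations in $\mathcal W$ with $u_1=0$ and $\operatorname{osc}\mathbf u\le w$, and multiply $\mathbf u$ by $1-1/N$. This does not decrease $V$, and its Jacobian is at least $1/e$. Each image lies in $\Omega_N$ for an interval of common translations of length at least $w/N$. Hence
$$
\frac w{eN}D_Np_N(w)\le\int_{\Omega_N\cap\mathcal W}V\le Z_N.
$$
Lemma 1 completes the proof. ∎

For a lower bound on $\Delta$, knowing that $p_N(w)\to0$ is not enough: $-\log p_N(w)$ must exceed the error $O(\Lambda)$. We will show that a typical configuration violates the window constraint in many separate stretches, and that the costs of repairing them add up.

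Let $A=\log N$, with $N\ge3$. For an interval of indices $I\subseteq[N]$, define
$$
\|\mathbf v\|_I^2=\sum_{i<j;\ i,j\in I}\frac{(v_i-v_j)^2}{(j-i+A)^2}.
$$

**Lemma 5.** *There is an absolute constant $c_1$ such that $(\operatorname{osc}_I\mathbf v)^2\le c_1A\|\mathbf v\|_I^2$ whenever $|I|>\lceil A\rceil$.*

*Proof.* Fix $i\in I$. Choose nested intervals $\{i\}=E_0\subset E_1\subset\dots\subset E_q=I$ with $|E_1|=\lceil A\rceil$, with $|E_{l+1}|\le2|E_l|$ for $l\ge1$, and with $q=O(A)$.

Let $\bar v_l$ be the mean of $\mathbf v$ on $E_l$. Let $\varepsilon_l$ be the part of $\|\mathbf v\|_I^2$ from pairs with one index in $E_l$ and the other in $E_{l+1}\setminus E_l$. These sets of pairs are disjoint. By Jensen's inequality,
$$
(\bar v_{l+1}-\bar v_l)^2\le\frac{(|E_{l+1}|+A)^2}{|E_l|\,|E_{l+1}|}\,\varepsilon_l.
$$
The coefficient is at most $4\lceil A\rceil$ for $l=0$ and at most $8$ afterwards. The Cauchy–Schwarz inequality gives $(v_i-\bar v_q)^2\le(4\lceil A\rceil+8q)\|\mathbf v\|_I^2$. The claim follows because $\bar v_q$ does not depend on $i$. ∎

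**Lemma 6.** *There are absolute constants $c_2,c_3>0$ such that, for all large $N$,*
$$
w\le\frac{\sqrt8}\pi\log N-c_2\sqrt{\log N\log\log N}
\quad\Longrightarrow\quad p_N(w)\le2e^{-c_3\log^6N}.
$$

*Proof.* Let $\nu$ be $\mu$ conditioned on the convex event $\operatorname{osc}\mathbf u\le A$. It has the same symmetries as $\mu$. Since $\sqrt8/\pi<1$, (11) gives $\nu(\operatorname{osc}\mathbf u\ge2\ell)\ge\frac12$ for large $N$.

On the support of $\nu$ we have $t_j-t_i\le j-i+A$. The terms $n=0$ in (12) show that the Hessian of $U=-\log V$ is at least the quadratic form $\|\cdot\|_{[N]}^2$ there. Thus
$$
U\Bigl(\frac{\mathbf u+\mathbf u'}2\Bigr)\le\frac{U(\mathbf u)+U(\mathbf u')}2-\frac18\|\mathbf u-\mathbf u'\|_{[N]}^2.
$$
By the Prékopa–Leindler inequality, any two sets $S,S'$ at distance at least $d$ in this norm satisfy
$$
\nu(S)\nu(S')\le e^{-d^2/4}. \tag{13}
$$

Take $q=\lceil A^7\rceil$ disjoint intervals of $\lfloor N/q\rfloor$ indices each, and let $I$ be one of them. By reflection, $\nu(\max_ju_j\ge\ell)\ge\frac14$. Since $2q$ cyclic shifts of $I$ cover $[N]$,
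$$
\nu\bigl(\max\nolimits_Iu_j\ge\ell\bigr)\ge\frac1{8q}.
$$

Suppose that $\max_Iu_j\ge\ell$ and $\max_Iu_j'\le\ell-a$, where $a>0$. The vector $\mathbf u-\mathbf u'$ has sum zero, so its oscillation is at least $a$. Lemma 5 on $[N]$ and (13) give
$$
\nu\bigl(\max\nolimits_Iu_j\le\ell-a\bigr)\le8q\,e^{-a^2/(4c_1A)}.
$$
Choose $a=\sqrt{4c_1A\log(64q)}$, so that the right side is $\frac18$. The same argument applies to the minimum. Hence $\operatorname{osc}_I\mathbf u\le2(\ell-a)$ with probability at most $\frac14$.

Let $S$ be the event that at least $q/2$ of the intervals have oscillation above $2(\ell-a)$. By Markov's inequality, $\nu(S)\ge\frac12$. Since $a=O(\sqrt{A\log A})$, a large enough $c_2$ ensures that $w+1\le2(\ell-a)$.

Let $S'=\{\operatorname{osc}\mathbf u\le w\}$. For $\mathbf u\in S$ and $\mathbf u'\in S'$, the difference has oscillation at least one on at least $q/2$ disjoint intervals. Applying Lemma 5 on each and adding gives
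$$
\|\mathbf u-\mathbf u'\|_{[N]}^2\ge\frac q{2c_1A}.
$$
As $w\le A$, (13) now yields $p_N(w)\le\nu(S')\le2e^{-q/(8c_1A)}$. ∎

**Proposition 3.** *There is an absolute constant $c$ such that, for all sufficiently large $w$,*
$$
\exp\Bigl(-\frac{\pi w}{\sqrt8}-c\sqrt{w\log w}\Bigr)\le\Delta(w)\le c\,w^5\exp\Bigl(-\frac{\pi w}{\sqrt8}\Bigr).
$$
*In particular, $\gamma(w)<4/\pi^2$ for every finite $w$, and $\gamma(w)\to4/\pi^2$ as $w\to\infty$.*

*Proof.* For the upper bound, take $N=\lfloor e^{\pi w/\sqrt8}\rfloor$. By (11), $p_N(w)\to1$, while $\Lambda=O(w^5)$. Lemma 4 gives $\Delta(w)\le O(w^5)/N$.

For the lower bound, take $N=\lceil\exp(\pi w/\sqrt8+c'\sqrt{w\log w})\rceil$ with $c'$ a large constant. For large $w$, Lemma 6 applies and $\Lambda=O(\log^5N)$. Lemma 4 then gives
$$
N\Delta(w)\ge c_3\log^6N-O(\log^5N)\ge1.
$$
Positivity of $\Delta$ for every $w$ follows by monotonicity. ∎

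Table I compares these results with the earlier ones.

**Table I. Power factors for different timing constraints**

| Signaling | Window $w$ | Power factor | Status |
|---|---|---|---|
| OWZ [2] | no clock | $2e/\pi^3\approx0.1753$ | achievable |
| Schemes A and B, uniform input [1] | $1$ | $0.1656$ | achievable, numerical |
| Scheme B1 [1] | unbounded on one side | $0.2586$ | achievable, numerical |
| Block shaping [3] | whole block, $N=1000$ | $0.4039$ | achievable, numerical |
| Schemes A and B, best input | $1$ | $2e/\pi^3$ | optimal at high SNR |
| Overlapping windows | $1.6$ | $\gamma_0(8/5)\approx0.2607$ | achievable, closed form |
| Wide windows | $w\to\infty$ | $4/\pi^2-e^{-(\pi/\sqrt8+o(1))w}$ | optimal at high SNR |

## V. Conclusion and Outlook

At high SNR, optimal PWM at the Nyquist rate meets the OWZ bound and cannot exceed it. Scheme B1 therefore had to let transitions leave their intervals in order to pass that bound. A guard interval alone could not have done so, since it only shrinks the signal set.

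Every factor below $4/\pi^2$, the limit suggested in [3], is achievable with bounded windows. The smallest window with high-SNR loss at most $\delta$ is $(\sqrt8/\pi+o(1))\log(1/\delta)$ as $\delta\to0$, or about $0.90\log(1/\delta)$ Nyquist intervals.

Our upper bounds concern windowed signals only. They do not cover unrestricted bipolar inputs, or scheme C of [1], whose signs carry data. Proposition 3 is asymptotic and gives no numerical values for moderate $w$. A closed form for $\gamma(w)$ with $w>1$, and the subexponential factor in $\Delta(w)$, remain open.

## Appendix—The Gram Determinant

We prove (8). Constants here may depend on $w$.

Both $G$ and $H_N$ are invariant under a common translation. The $N$ points $t_j$, taken modulo one, leave a gap of length at least $1/N$. After a translation we may therefore assume that each $t_j$ is at least $1/(2N)$ from the integers, and that $|u_j|\le w/2+1$.

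Column $j$ of the infinite matrix $[\operatorname{sinc}(m-t_j)]$ is a multiple of $(-1)^m/(m-t_j)$. Put
$$
F(\tau)=\prod_{j\in[N]}(\tau-t_j),\qquad F_0(\tau)=\prod_{j\in[N]}(\tau-j).
$$
Interpolate the polynomial $F(\tau)/(\tau-t_j)$ at the nodes $1,\dots,N$. This shows that the rows $m\notin[N]$ form the matrix $RJ$, where
$$
R_{mi}=(-1)^{m-i}\frac{a_mb_i}{m-i},\qquad a_m=\frac{F_0(m)}{F(m)},\qquad b_i=\frac{F(i)}{F_0'(i)}.
$$
Hence $G=J^{\mathsf T}(I+R^{\mathsf T}R)J$. By (6), it suffices to show that $\log\det(I+R^{\mathsf T}R)=o(N)$.

We have
$$
|b_i|\le|u_i|\prod_{j\ne i}\Bigl(1+\frac{|u_j|}{|i-j|}\Bigr)\le N^{O(1)},\qquad
|a_m|\le\prod_j\Bigl(1+\frac{|u_j|}{|m-t_j|}\Bigr)\le N^{O(1)}.
$$
In the last product, the $O(1)$ factors with $|m-j|\le w+2$ are each $O(N)$, and the others have $|m-t_j|\ge|m-j|/2$. The bound is uniform in $m$. So the Frobenius norm satisfies $\|R\|_{\rm F}\le N^{O(1)}$.

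Keep the first and last $\lceil\sqrt N\rceil$ columns of $R$ unchanged. Divide the others into $O(\sqrt N)$ runs of at most $\sqrt N$ consecutive indices. If $i$ lies in a run with center $i_0$ and $m\notin[N]$, then $|i-i_0|\le|m-i_0|/2$, and
$$
\frac1{m-i}=\sum_{l=0}^{q-1}\frac{(i-i_0)^l}{(m-i_0)^{l+1}}+\Bigl(\frac{i-i_0}{m-i_0}\Bigr)^q\frac1{m-i}.
$$
Dropping the last term approximates $R$ by a matrix of rank $r=O(q\sqrt N)$, with Frobenius error at most $2^{-q}\|R\|_{\rm F}$. Choose $q=O(\log N)$ to make this error at most one.

The squared singular values of $R$ beyond the first $r$ then sum to at most one. Therefore
$$
\log\det(I+R^{\mathsf T}R)\le r\log(1+\|R\|_{\rm F}^2)+1=O(\sqrt N\log^2N),
$$
which proves (8). ∎
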